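# TREE DEPTH BEYOND EXACT UNMASKING: WORST-CASE ROUND COUNTS ON EVERY GRAPH, WITH JOINT HEADS AND VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With true conditionals, a masked model can sample a Markov random field exactly in $\mathrm{td}(G)$ rounds, the tree depth of its graph. Practical decoders try to do better by tolerating error, learning their conditionals, using joint output heads, or verifying drafts. We determine what these devices gain in the worst case on each individual graph, for decoders that never revise committed tokens and that forget rejected drafts. Consider pairwise fields on an $n$-vertex graph with polynomial vocabulary size $q\ge n^4$, and fix any total-variation error in $(0,1)$. With nonnegative probabilistic-circuit heads of size $D$, the worst-case round count is $1+\mathrm{td}(G)/\log(2D)$, up to factors polylogarithmic in $n$. If a verifier may choose among polynomially many candidate blocks, at least $nq+1$, the count for polynomial-size heads becomes $\sqrt{\mathrm{td}(G)}$, up to such factors. The lower bounds let the decoder know the target and use nearly $\mathrm{td}(G)$ bits of latent randomness. For independent draws from true conditionals without verification, they allow unlimited randomness in the reveal order. With unrestricted vocabulary, the threshold is exactly $\mathrm{td}(G)$.

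## 1 INTRODUCTION

Masked generative models save time by filling many positions per evaluation, and the dependency graph of the target limits how far this can go. Anonymous (2027) proved that exact factorized sampling of a ferromagnetic Ising model takes precisely $\mathrm{td}(G)$ rounds. That lower bound says little once error is allowed. Its graph-wide KL guarantee is exponentially small, about $10^{-45}$ on a 15-vertex path. The bound also assumes a deterministic planner and independent draws within each round. Current decoders randomize their order, couple their draws through joint heads, or verify drafts before committing them.

We ask whether tree depth still governs the round count when these restrictions are lifted. It cannot do so for every target, since very weak interactions can be ignored. We therefore fix an arbitrary graph and take the worst case over fields on it. A faster sampler for any class of graphs, such as grids or other sparse graphs, would show up in this quantity.

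For polynomial vocabularies of size at least $n^4$, we determine it up to polylogarithmic factors. Approximation, learned conditionals and polynomial-size joint heads together save at most a polylogarithmic factor over the exact tree-depth schedule. Verification reduces the count to its square root. Throughout, committed tokens are final and rejected drafts are forgotten.

We prove the following.

1. **A robust lower bound on every graph.** Every graph of large treewidth $w$ carries a full-support pairwise field with vocabulary at most $w^4$ that defeats all fast samplers. A sampler with $r$ rounds, heads of size $D$, $A$ candidates per round and $b$ latent nats has error close to one unless $b+r\log(2D)+r^2\log A\ge w/\mathrm{polylog}\,w$ (Theorem 1a).
2. **Randomized reveal orders.** The same field needs $w/\mathrm{polylog}\,w$ rounds from every randomized, value-adaptive planner that draws independently from true conditionals. The error is measured after averaging over the planner's randomness (Theorem 1b).
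3. **Matching samplers.** Elimination forests and a verified separator schedule attain these bounds up to polylogarithmic factors, without verification and with polynomially many candidates respectively (Theorems 2 and 3).
4. **An exact threshold.** With unrestricted vocabulary, saving even one round below tree depth can force error arbitrarily close to one (Proposition 1).

Section 2 reviews earlier work, Section 3 defines the samplers, and Section 4 states the results. The appendices contain the complete proofs.

## 2 RELATED WORK

**Round counts for a known target.** Bansal et al. (2026) give exact bisection samplers for random walks, and Anonymous (2027) treats exact sampling on arbitrary graphs. The closest approximate results are by Wen et al. (2026). They determine the round count under a forward-KL budget for several families, including a linear bound for uniform permutations. Their bounds cover learned predictors but require deterministic rules and product draws. Randomization can change the answer (Li, Jin & Wei, 2026; Wu, 2026). Oracle lower bounds (Anari et al., 2024; Chen & Wang, 2026) instead rely on hiding the target from the sampler.

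**Joint heads.** Mixtures, probabilistic circuits and tensor trains have been used to model dependence within a round (Hayakawa et al., 2025; Li et al., 2026; Kim & Sung, 2026). We use the standard decomposition of a small circuit into a few balanced products (Martens & Medabalimi, 2014). Our estimate for such products is a Rényi-divergence version of the corruption argument for set disjointness (Babai et al., 1986; Razborov, 1992).

**Verification.** Speculative decoding keeps a prefix of a draft and corrects one token (Leviathan et al., 2023). Anari et al. (2026) sample arbitrary laws in $\widetilde O(\sqrt n)$ rounds using product drafts, so the square-root rate without graph structure is theirs. We give a short proof of that rate in our model and apply it to separators. The proof combines entropy telescoping (Anari et al., 2024; Li & Cai, 2025) with stopped rejection sampling, an idea from interactive compression (Barak et al., 2010).

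**Hardness on every graph.** Chandrasekaran et al. (2008) and Marx (2010) show, under complexity hypotheses, that large treewidth makes inference and constraint satisfaction hard. We ask the analogous question for sampling rounds, and our bounds are unconditional. We use the embeddings of Chekuri & Chuzhoy (2016), Hatzel et al. (2022) and Chuzhoy & Nimavat (2019). Concatenating random routes follows Grohe & Marx (2009).

**The remaining gap.** To our knowledge, no earlier lower bound is nearly tight at constant error on every graph, even for deterministic planners and product heads. The main new tool is a one-round inequality that survives adaptation, latent variables, circuit heads and selection among drafts.

## 3 UNMASKING WITH JOINT HEADS AND VERIFICATION

### 3.1 Fields and Graph Parameters

Let $G=(V,E)$ have $n\ge2$ vertices. A *field on $G$ with vocabulary $q$* is a law
$$\mu(x)\propto\prod_{v\in V}\phi_v(x_v)\prod_{uv\in E}\phi_{uv}(x_u,x_v)$$
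with positive factors, in which each token $x_v$ has at most $q$ values. Logarithms are natural, and $\mathrm{TV}$ is total-variation distance.

An *elimination forest* is a rooted forest on $V$ in which every edge of $G$ joins an ancestor to a descendant. The least possible number of levels is $\mathrm{td}(G)$. If $G$ has treewidth $w$, every subgraph has a set of at most $w+1$ vertices whose removal leaves components of at most half its size. Moreover (Bodlaender et al., 1995),
$$w+1\le \mathrm{td}(G)\le (w+1)(1+\log_2 n).\tag{1}$$

### 3.2 Joint Heads

A *head* on a block $B\subseteq V$ is a law on its tokens computed by a probabilistic circuit. The leaves are arbitrary one-token laws. A product gate multiplies laws on disjoint sets of tokens, and a sum gate takes a convex combination of laws on the same set.

The *size* of a head is its number of product gates. Independent draws have size at most one. A mixture of $D$ products has size at most $D$. A hidden Markov head with $s$ states has size $O(|B|s^2)$.

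### 3.3 Samplers

**Definition 1.** An *$(r,D,A,b)$-sampler* starts as one process that owns $V$ and has an empty record. In each round, every process takes the following steps, using fresh randomness.

1. **Plan.** It draws a latent symbol from a law depending on its record, and records it. The record then determines at most $A$ *candidates*. Each is a possibly empty block of owned masked vertices, with a head of size at most $D$.
2. **Draft.** It draws every candidate from its head. Different candidates may be coupled arbitrarily.
3. **Verify.** It selects one candidate by any randomized rule that sees the record and the drafts. It commits that candidate, records its index and tokens, and forgets the other drafts.
4. **Fork.** As a function of its record, it may partition its remaining vertices into sets with no edges between them. Each set passes to a copy that inherits the record. Copies do not communicate.

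All tokens are committed within $r$ rounds. Along every line of processes, the latent sequence lies in one fixed set of at most $e^b$ sequences.

The sampler may know $\mu$ and use unlimited computation. Its heads need not be conditionals of $\mu$. Setting $A=1$ removes verification. Forking is optional, and lets separated regions be verified separately. Keeping a prefix of a product draft and writing one corrected token uses $D=1$ and $A\le nq+1$, because a point mass is a one-token law.

Some limit on $b$ is necessary, since a latent symbol could otherwise hold the whole sample. We need no such limit for a *randomized planner*. This sampler chooses each block by any randomized rule depending on the past. It then draws the block's tokens independently from their true conditionals and commits all of them.

## 4 TREE DEPTH AND THE COST OF APPROXIMATE SAMPLING

### 4.1 A Hard Field on Every Graph

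**Theorem 1** (Robust lower bound). *There are absolute constants $C,w_0$ with the following property. Let $G$ have treewidth $w\ge w_0$, and put $\kappa=w/(\log w)^C$. There is a field $\mu$ on $G$ with vocabulary at most $w^4$ such that*
$$\mathrm{TV}(\mu,\nu)\ge1-4e^{-\kappa/r}$$
*whenever $\nu$ is the output law of either*

*(a) an $(r,D,A,b)$-sampler with*
$$\boxed{\,b+r\log(2D)+r^2\log A\le\kappa\,},\tag{2}$$

*(b) a randomized planner that always finishes within $r\le\kappa$ rounds.*

**Proof sketch.** We embed a hypercube in $G$ and place a sparse random family of disjoint routes in it. Each token lists the routes passing through its vertex. A fast sampler must commit blocks that touch many possible routes. A circuit on such a block is a mixture of few products across balanced bipartitions. In each product, either the two sides often claim incompatible routes, or the product concentrates on a small part of the target. One Rényi inequality captures both alternatives and multiplies across rounds. Appendices A and B give the proof.

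### 4.2 Matching Samplers

**Theorem 2** (Upper bounds). *Let $\mu$ be a field with vocabulary $q\ge2$ on a graph $G$ of treewidth $w$.*

*(a) For every $D\ge1$, there is an exact $(r,D,1,0)$-sampler with*
$$r=O\big(1+\mathrm{td}(G)\log(nq)/\log(2D)\big).$$

*(b) For every $\varepsilon\in(0,1)$, there is an $(r,1,nq+1,0)$-sampler with total-variation error at most $\varepsilon$ and*
$$r=O\big(\sqrt{(w+1)\log q}\,\log(n/\varepsilon)\big).$$

**Proof sketch.** For (a), one circuit represents several consecutive levels of an elimination forest. For (b), verification samples a block exactly in an expected number of rounds linear in one plus its total correlation. Splitting a separator into about $\sqrt{w\log q}$ blocks balances these two terms. We then recurse on the residual components. Appendix C gives the details.

### 4.3 The Worst-Case Round Count

Let $r_\star(G;q,D,A,\varepsilon)$ be the least $r$ such that every field on $G$ with vocabulary $q$ has an $(r,D,A,0)$-sampler with total-variation error at most $\varepsilon$.

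**Theorem 3** (Characterization). *Fix $\varepsilon\in(0,1)$ and $c\ge6$. For every $n$-vertex graph $G$, every $D\ge1$ and every $n^4\le q\le n^c$,*
$$\boxed{\,r_\star=\begin{cases}\widetilde\Theta\Big(1+\dfrac{\mathrm{td}(G)}{\log(2D)}\Big),&A=1,\\[3mm]\widetilde\Theta\Big(1+\min\Big\{\sqrt{\mathrm{td}(G)},\ \dfrac{\mathrm{td}(G)}{\log(2D)}\Big\}\Big),&nq+1\le A\le n^c.\end{cases}}$$
*The notation hides absolute powers of $\log n$ and constants depending on $\varepsilon$ and $c$.*

For example, take polynomial-size heads. In the worst case, square grids need $\widetilde\Theta(\sqrt n)$ rounds without verification and $\widetilde\Theta(n^{1/4})$ with it. For bounded-degree expanders, the counts are $\widetilde\Theta(n)$ and $\widetilde\Theta(\sqrt n)$. Without verification, a polynomial speedup over tree depth requires heads whose size is exponential in a power of $n$.

### 4.4 The Exact Threshold for Large Vocabularies

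By (1), Theorem 3 cannot distinguish tree depth from treewidth. A simpler construction does, at the price of a much larger vocabulary.

**Proposition 1.** *For every $G$, $D$, $A$, $b$ and $\delta>0$, there is a field on $G$, with vocabulary depending on these parameters, such that the following holds. Every $(r,D,A,b)$-sampler and every $r$-round randomized planner with $r<\mathrm{td}(G)$ has total-variation error at least $1-\delta$.*

**Proof sketch.** Give every connected vertex set a random label shared by its tokens. A short schedule must commit two vertices of one residual component together, and both must then guess that component's label. Appendix D gives the proof.

## 5 CONCLUSION

For sufficiently large polynomial vocabularies, tree depth determines the worst-case cost of approximate unmasking on every graph, up to polylogarithmic factors. Circuit heads divide this cost by about the logarithm of their size. Verification of polynomially many candidates reduces it to its square root.

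The bounds are asymptotic, and the exponent $C$ inherited from the embedding theorems is large. They do not determine the round count for binary Ising models. Remasking, reuse of rejected drafts and circuits with negative weights lie outside the model.

## A CONSTRUCTION OF THE HARD FIELD

We first build a law $\mu_0$ with hard constraints and then restore full support.

### A.1 A Hypercube Inside the Graph

**Lemma 1.** *For large $w$, there is $k=2^d$ with $w/\mathrm{polylog}\,w\le k\le w/(8d)$, together with nonempty connected sets $C_j\subseteq V$ for $j\in\{0,1\}^d$, called cells, such that:*

- *each vertex of $G$ lies in at most two cells;*
- *$C_j\cup C_l$ is connected whenever $j$ and $l$ are adjacent in the cube.*

*Proof.* We use two known results.

First, Hatzel et al. (2022, Section 3) construct the following objects, using Chekuri & Chuzhoy (2016) and Khandekar et al. (2009). There are $h\ge w/\mathrm{polylog}\,w$ disjoint paths $T_1,\dots,T_h$ in $G$. There is a multigraph $H$ on $[h]$ with edge expansion $\Omega(1)$ and maximum degree $O(\log^2h)$. Each edge $\alpha\beta$ of $H$ has a connecting path in $G$ from $T_\alpha$ to $T_\beta$, and the connecting paths are pairwise vertex-disjoint.

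Second, Chuzhoy & Nimavat (2019, Theorem 1.1) give an absolute constant $c^*$ with the following property. A simple $h$-vertex graph with expansion at least $\varphi\in(0,1)$ and degree at most $\Delta_0$ contains as a minor every graph whose vertices and edges number at most $h(\varphi/\Delta_0)^{c^*}/(c^*\log_2 h)$ in total.

Merging parallel edges of $H$ leaves expansion $\Omega(\log^{-2}h)$. Hence $H$ has a cube minor with $k\ge w/\mathrm{polylog}\,w$ vertices. Passing to a subcube ensures $8dk\le w$.

Attach the connecting path of each edge $\alpha\beta$, where $\alpha<\beta$, to $T_\alpha$. Let $C_j$ be the union of the paths $T_\alpha$ and their attached paths, over $\alpha$ in the branch set of $j$. The connectivity claims follow from the minor model. Each vertex of $G$ lies on at most one $T_\alpha$ and at most one connecting path. ∎

### A.2 Routes and Polymers

Put $L=2d$. For cube vertices $j,l$, the *route* $R_{jl}=R_{lj}$ is the union of the vertex sets of the left-to-right bit-fixing paths from $j$ to $l$ and from $l$ to $j$. It has at most $L$ vertices. By translation invariance, each cube vertex lies in $R_{jl}$ for at most $Lk$ ordered pairs $(j,l)$.

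A *polymer* is a triple $Q=(i,j,l)$ of cube vertices. Its *row* is $i$, and its *trace* is $R_{ij}\cup R_{jl}$. Two polymers *conflict* if their traces meet. In particular, polymers in the same row conflict. Each cube vertex lies in at most $2Lk^2$ traces. Each polymer therefore conflicts with at most $\Delta=4L^2k^2$ polymers, itself included.

A route *covers* the union of the cells of its cube vertices, and a polymer covers what its two routes cover. These are connected subsets of $G$. Each vertex of $G$ is covered by $R_{jl}$ for at most $2Lk$ pairs $(j,l)$.

Set
$$\eta=\frac1{20000},\qquad p=\frac{\eta}{4L^2},\qquad\lambda=\frac p{k^2},\qquad m=pk=\lambda k^3.$$
Then $\lambda\Delta=\eta$. Draw a conflict-free set $\sigma$ of polymers with probability proportional to $\lambda^{|\sigma|}$, and define
$$x_v(\sigma)=\{Q\in\sigma:Q\text{ covers }v\}.$$
The map $\sigma\mapsto x(\sigma)$ is injective. Let $\mu_0$ be the law of $x(\sigma)$.

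The alphabet at $v$ consists of the conflict-free sets of polymers covering $v$. Such a set has at most one polymer for each cell containing $v$. The alphabet therefore has at most $(1+2Lk^2)^2\le w^4$ symbols.

The law $\mu_0$ has pairwise factors on $G$. On each edge $uv$, require that every polymer covering both endpoints belong to both tokens or to neither. By connectivity, each polymer then appears at all vertices it covers or at none. Conflicting polymers cover a common vertex, where the alphabet forbids them from appearing together. Finally, for each $i$, a fixed vertex of $C_i$ contributes a factor $\lambda$ when its token contains a polymer of row $i$.

### A.3 A Reference Law with Independent Rows

Let $\pi$ be the law of $x(\sigma)$ when the rows choose independently. Each row chooses no polymer with weight $1$, or one of its $k^2$ polymers with weight $\lambda$ each. Tokens under $\pi$ may fall outside the alphabets above, and heads give such tokens probability zero.

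For a set $\mathcal A$ of polymers, write $Z(\mathcal A)=\sum\lambda^{|\sigma|}$, summing over conflict-free $\sigma\subseteq\mathcal A$. Define
$$\mathcal T=\{x(\sigma):\sigma\text{ conflict-free},\ |\sigma|\le3m\}.$$

**Lemma 2.** *For $\mathcal A'\subseteq\mathcal A$,*
$$Z(\mathcal A\setminus\mathcal A')/Z(\mathcal A)\le e^{-(1-2\eta)\lambda|\mathcal A'|}.\tag{3}$$
*Moreover, $\mu_0\le e^{2\eta m}\pi$ pointwise, and $\mu_0(\mathcal T^c)\le e^{-m}$.*

*Proof.* Let $Q\in\mathcal A$. Under the weighted law on conflict-free subsets of $\mathcal A\setminus\{Q\}$, each polymer is present with probability at most $\lambda$. So with probability at least $1-\eta$, none conflicts with $Q$. Since $\lambda\le\eta$,
$$Z(\mathcal A)/Z(\mathcal A\setminus\{Q\})\ge1+\lambda(1-\eta)\ge e^{(1-2\eta)\lambda}.$$
Iterating proves (3).

The normalizer of $\mu_0$ is thus at least $e^{(1-2\eta)m}$, while that of $\pi$ is $(1+p)^k\le e^m$. This gives the pointwise bound. Finally,
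$$\mu_0(\mathcal T^c)\le e^{2\eta m}e^{-3m}\,\mathbb E_\pi e^{|\sigma|}\le e^{(2\eta-3+e-1)m}\le e^{-m}.\qquad∎$$

### A.4 Restoring Full Support

When a planner runs with the conditionals of a law that has zeros, we use uniform conditionals at histories of probability zero.

**Lemma 3.** *Let $\mu_0$ be any law with nonnegative pairwise factors on $G$, let $\mathcal T\subseteq\operatorname{supp}\mu_0$, and let $\delta>0$. There is a field $\mu$ on the same alphabets with $\mathrm{TV}(\mu,\mu_0)\le\delta$ and the following property. For every deterministic planner, replacing the conditionals of $\mu_0$ by those of $\mu$ changes the probability of an output in $\mathcal T$ by at most $\delta$.*

*Proof.* Replace every zero factor value by $\zeta>0$ and let $\zeta\to0$. The laws converge to $\mu_0$. So do their conditionals at histories of positive $\mu_0$-probability, and only these histories lead to $\mathcal T$. There are finitely many deterministic planners, so the convergence is uniform. ∎

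## B PROOF OF THE LOWER BOUND

### B.1 Splitting a Head

**Lemma 4.** *Give the vertices of $B$ nonnegative weights summing to $1$, each at most $2/3$. A head of size at most $D$ is a mixture of at most $D$ laws, each of which is a product across some partition $B=B_1\sqcup B_2$ whose parts both have weight at least $1/3$.*

*Proof.* Call a node heavy if its tokens have total weight above $2/3$. The root is heavy, and no leaf is.

Consider a heavy product gate $g$ with no heavy child. Some set of its children has total weight in $[1/3,2/3]$. Indeed, take one child of weight at least $1/3$ if there is one, and otherwise add children until the total reaches $1/3$. Fix such a set, and let $f_g$ be the product of its laws.

By induction from the leaves, every heavy node computes a mixture $\sum_g\gamma_g\,f_g\otimes f'_g$, indexed by these gates. At a product gate with a heavy child, absorb the other children into $f'_g$. At a sum gate, merge terms with the same $g$, which share the factor $f_g$. Apply this to the root. ∎

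### B.2 A Disjointness Inequality

Fix $0<\theta\le1/2$. For a law $P$ of a pair $(Y_1,Y_2)$, define
$$\Phi(P)=\max_{f_1,f_2}\sum_{y_1,y_2}P(y_1,y_2)^\theta\big(f_1(y_1)f_2(y_2)\big)^{1-\theta},$$
where $f_1,f_2$ are probability laws. Allowing total mass below one does not increase the maximum. Hölder's inequality gives $\Phi\le1$. For independent pairs, grouped by side,
$$\Phi(P\otimes P')\le\Phi(P)\Phi(P').\tag{4}$$
To prove (4), write $f_s(y_s,y_s')=f_s(y_s)f_s(y'_s\mid y_s)$ and sum over the primed variables first.

**Lemma 5.** *Let $\xi$ be a finite random variable, and let $\Omega_1,\Omega_2$ be possibly overlapping sets with $a\le\Pr(\xi\in\Omega_s)\le1/8$. Put $Y_s=\xi$ if $\xi\in\Omega_s$, and $Y_s=\bot$ otherwise. If $\theta\le a/8$, the law $P$ of $(Y_1,Y_2)$ satisfies $\Phi(P)\le1-\theta a/4$.*

*Proof.* Let $f=f_1\otimes f_2$, and consider the deficit
$$1-\sum P^\theta f^{1-\theta}=\sum\big[\theta P+(1-\theta)f-P^\theta f^{1-\theta}\big].$$
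Each summand is at least $\theta(\sqrt P-\sqrt f)^2$. This refinement of Young's inequality (Kittaneh & Manasrah, 2010) is the weighted AM–GM bound $(1-2\theta)f+2\theta\sqrt{Pf}\ge P^\theta f^{1-\theta}$. Where $P=0$, the summand is at least $f/2$.

Put $\alpha_s=f_s(\Omega_s)$. Suppose some $\alpha_s$ lies outside $[a/4,1/2]$. Restrict the sum to $y_s\ne\bot$ and apply the reverse triangle inequality in $\ell^2$. The deficit is then at least
$$\theta\Big(\sqrt{\Pr(\xi\in\Omega_s)}-\sqrt{\alpha_s}\Big)^2\ge\theta\min\{a/4,1/8\}=\theta a/4.$$

Otherwise both $\alpha_s$ lie in $[a/4,1/2]$. A pair $(o,o')\in\Omega_1\times\Omega_2$ with $o\ne o'$ has $P=0$. For $o\in\Omega_1\cap\Omega_2$, the pair $(o,\bot)$ has $P=0$, and $f(o,\bot)\ge f(o,o)$. Hence $f(\{P=0\})\ge\alpha_1\alpha_2\ge a^2/16$. The deficit is at least $a^2/32\ge\theta a/4$. ∎

### B.3 The Cost of One Round

Fix $r\le k/(60L)$ and set $\theta=p/(1120r)$.

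A set $S\subseteq V$ *cuts* the pair $(j,l)$ if $R_{jl}$ covers a vertex of $S$. The cube vertex $j$ is *alive for $S$* if $S$ cuts at most $k/10$ of the pairs $(j,l)$. For a block $B$ disjoint from $S$, let $W$ be the set of pairs $(j,l)$ such that $j$ is alive for $S$ and the pair is cut by $B$ but not by $S$. The block's *progress* is $\rho=|W|/k^2$. Put
$$\bar\rho=\rho\,\mathbf 1\{\rho\ge1/(20r)\}.$$

**Lemma 6.** *Every head on $B$ of size at most $D$ is a mixture of at most $D$ laws $f$ with the following property. For every $x_S$ that extends to an element of $\mathcal T$,*
$$\sum_y f(y)^{1-\theta}\,\pi(X_B=y\mid x_S)^\theta\le e^{-\theta m\bar\rho/56}.\tag{5}$$

*Proof.* If $\bar\rho=0$, take the head itself and apply Hölder's inequality. Assume now that $\rho\ge1/(20r)$.

*Splitting the block.* Assign each pair in $W$ to one vertex of $B$ that its route covers. A vertex receives at most $2Lk\le k^2/(30r)\le2|W|/3$ pairs. Weight the vertices in proportion to these counts and apply Lemma 4. Fix a component $f=f_1\otimes f_2$, with partition $B_1\sqcup B_2$. The set $W_s$ of pairs assigned to $B_s$ has size at least $\rho k^2/3$.

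*The conditional reference law.* Call a row open if none of its polymers appears in $x_S$. At most $3m\le k/10$ rows are not open, and their choices are known. Under $\pi(\cdot\mid x_S)$ the open rows are independent. Each chooses nothing or a polymer covering no vertex of $S$. Every such polymer has probability between $\lambda/(1+p)$ and $\lambda$.

For an open row $i$, let $\Omega_{s,i}$ be the set of these polymers that cover a vertex of $B_s$. Let $Y_{s,i}$ be the row's choice if it lies in $\Omega_{s,i}$, and $\bot$ otherwise. Given $x_S$, the tokens $X_{B_s}$ and the list $(Y_{s,i})_{i\text{ open}}$ determine each other. By (4), the left side of (5) is at most
$$\prod_{i\text{ open}}\Phi\big(\mathrm{law}(Y_{1,i},Y_{2,i})\big).$$

*Many rows are visible from both sides.* Suppose $(j,l)\in W_s$ and row $i$ is open. Then $(i,j,l)\in\Omega_{s,i}$ unless $S$ cuts $(i,j)$. Since $j$ is alive and routes are symmetric, $S$ cuts $(i,j)$ for at most $k/10$ values of $i$. By averaging, at most $k/5$ rows lose more than half of $W_s$ in this way.

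Discard those rows for $s=1,2$, and discard the rows that are not open. At least $k/2$ rows remain. For each of them and both values of $s$,
$$\frac{p\rho}7\le\frac{\rho k^2}{6}\cdot\frac{\lambda}{1+p}\le\pi(Y_{s,i}\ne\bot\mid x_S)\le p\le\frac18.$$
Lemma 5 applies with $a=p\rho/7\ge8\theta$. The product is therefore at most $(1-\theta p\rho/28)^{k/2}\le e^{-\theta m\rho/56}$. ∎

### B.4 Proof of Theorem 1(a)

Since $pm=p^2k\ge w/\mathrm{polylog}\,w$, we can choose $C$ and $w_0$ so that $\kappa\le pm/10^7$. Condition (2) gives $r\le2\kappa\le k/(60L)$, so Lemma 6 applies. Put $K=m/2240$. Then
$$\theta K\ge2\kappa/r,\qquad K-2\eta m\ge2\kappa,\qquad5\eta m\le K.\tag{6}$$
Let $\mu$ be the field given by Lemma 3 with $\delta=e^{-\kappa}/2$.

**Following one line of processes.** We follow one process in each round. Let $B_t$ be the block it commits in round $t$, and let $S_t=B_1\cup\dots\cup B_t$. The set it owns after round $t$ is a union of components of $G-S_t$.

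For any two cube vertices $j,j'$ alive for $S_t$, there is an $i$ such that neither $(j,i)$ nor $(j',i)$ is cut. The cells of all alive vertices therefore lie in one component of $G-S_t$. The alive set only shrinks, so at every fork we can follow the copy that owns this component. Once no vertex is alive, follow the first copy. Pad with empty rounds if necessary.

After round $r$, the followed process owns nothing, so no vertex is alive. Each $j$ contributes more than $k/10$ pairs $(j,l)$ to the sets $W$, up to and including the round in which it ceases to be alive. Thus $\sum_t\rho_t\ge1/10$, and
$$\sum_{t\le r}\bar\rho_t\ge1/20.\tag{7}$$

**A likelihood ratio along the run.** Decompose the head of each candidate $c$ as $\sum_g\gamma_{c,g}f_{c,g}$, using Lemma 6. For the analysis only, when $c$ is committed with value $y$, draw a label $g$ with probability proportional to $\gamma_{c,g}f_{c,g}(y)$.

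A candidate can be committed with value $y$ only if it was drafted with that value. Given the past of the followed line and the current latent symbol, we therefore have
$$\Pr(c,g,y)\le\gamma_{c,g}f_{c,g}(y).\tag{8}$$

Let $f_t$ be the component selected in round $t$. If the committed values $x_{S_t}$ extend to an element of $\mathcal T$, define
$$\Lambda_t=\prod_{s\le t}\frac{f_s(x_{B_s})}{\pi(x_{B_s}\mid x_{S_{s-1}})},\qquad M_t=\Lambda_t^{-\theta}\exp\Big(\frac{\theta m}{56}\sum_{s\le t}\bar\rho_s\Big).$$
Otherwise set $M_t=0$. By (8) and (5), each candidate contributes at most $M_{t-1}$ to the conditional expectation of $M_t$. Since $M_0=1$,
$$\mathbb E M_r\le A^r.\tag{9}$$

**A distinguishing event.** A *transcript* $\tau$ lists the latent symbols, candidate indices and labels along the followed line. There are at most $e^b(AD)^r\le e^\kappa$ transcripts.

Given $\tau$ and $x\in\operatorname{supp}\pi$, replay the line, reading each committed block from $x$. Let $\Lambda_\tau(x)$ be the resulting product of $r$ ratios. Set it to zero if a numerator vanishes or if $\tau$ names an unavailable choice. For fixed $\tau$, each block and component is determined by the tokens read earlier. Each ratio therefore has conditional mean at most one under $\pi$, and $\mathbb E_\pi\Lambda_\tau\le1$.

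Define
$$\mathcal G=\{x\in\mathcal T:\Lambda_\tau(x)\le e^K\text{ for every }\tau\}.$$
Markov's inequality, Lemma 2 and (6) give
$$\mu_0(\mathcal G^c)\le e^{-m}+e^{2\eta m+\kappa-K}\le2e^{-\kappa}.$$

If the sampler's output lies in $\mathcal G$, then $\Lambda_r\le e^K$. By (7), $M_r\ge e^{-\theta K+\theta m/1120}=e^{\theta K}$. Hence (9), (2) and (6) give
$$\nu(\mathcal G)\le A^re^{-\theta K}\le e^{-\kappa/r}.\tag{10}$$
It follows that
$$\mathrm{TV}(\mu,\nu)\ge1-2e^{-\kappa}-\delta-e^{-\kappa/r}\ge1-4e^{-\kappa/r}.\qquad∎$$

### B.5 Proof of Theorem 1(b)

First consider a deterministic planner using the conditionals of $\mu_0$, with output law $\nu_0$. It is an $(r,1,1,0)$-sampler without forks, and it satisfies (2). Its only transcript has $\Lambda_\tau(x)=\nu_0(x)/\pi(x)$. We show that its event $\mathcal G$ equals $\mathcal T$, whatever the planner.

Fix $x=x(\sigma)\in\mathcal T$ and a vertex $v$. Consider the start of the round in which $v$ is committed. Let $\mathcal A$ be the set of polymers that cover no revealed vertex and conflict with no polymer seen so far. The unseen polymers then follow the weighted law on conflict-free subsets of $\mathcal A$. Let $\mathcal A_v\subseteq\mathcal A$ consist of those covering $v$. By (3), the conditional probability of $x_v$ is at most
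$$\lambda^{|\sigma\cap\mathcal A_v|}\frac{Z(\mathcal A\setminus\mathcal A_v)}{Z(\mathcal A)}\le\lambda^{|\sigma\cap\mathcal A_v|}e^{-(1-2\eta)\lambda|\mathcal A_v|}.$$

Every member of $\sigma$ lies in some $\mathcal A_v$: take $v$ among the first committed vertices that it covers. The same holds for every polymer that conflicts with no member of $\sigma$, and there are at least $k^3-\Delta|\sigma|$ of those. Multiplying over $v$ and using $|\sigma|\le3m$,
$$\nu_0(x)\le\lambda^{|\sigma|}e^{-(1-2\eta)(m-\eta|\sigma|)}\le\lambda^{|\sigma|}e^{-(1-5\eta)m}\le e^{5\eta m}\pi(x).$$
By (6), $\mathcal G=\mathcal T$. Then (10) gives $\nu_0(\mathcal T)\le e^{-\kappa/r}$.

With the conditionals of $\mu$, this probability rises by at most $\delta$, by Lemma 3. A randomized planner is a mixture of deterministic ones, so $\nu(\mathcal T)\le e^{-\kappa/r}+\delta$. Since $\mu(\mathcal T)\ge1-e^{-m}-\delta$, the claim follows. ∎

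## C PROOFS OF THE UPPER BOUNDS AND THE CHARACTERIZATION

### C.1 Proof of Theorem 2(a)

Take an elimination forest with $\mathrm{td}(G)$ levels. The ancestors of a vertex separate its subtree from all other vertices, so
$$\mu(x)=\prod_v\mu(x_v\mid x_{\mathrm{anc}(v)}).$$
Committing one level per round uses heads of size at most one. This is the schedule of Anonymous (2027).

To commit a band of $s$ levels at once, make a sum gate for each vertex $v$ in the band and each assignment to its ancestors within the band. This gate mixes over $x_v$ with the true conditional weights. Each term is the product of the point mass at $x_v$ and the gates of the children of $v$ in the band. One more product gate joins the top vertices. The head is exact and has size at most $1+nq^s$.

Take the largest $s$ with $1+nq^s\le D$, or $s=1$ if there is no such positive integer. Then $s=\Omega(\log(2D)/\log(nq))$, and $\lceil\mathrm{td}(G)/s\rceil$ rounds suffice. ∎

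### C.2 Verifying One Block

**Lemma 7.** *Let $P$ be a full-support law on $\beta$ ordered tokens with vocabulary $q$, and let $F$ be a full-support product law. With at most $\beta q+1$ product candidates per round, one can sample $P$ exactly in at most $4+44\,D_{\mathrm{KL}}(P\|F)$ expected rounds. Each round either commits nothing or reveals a further stopped prefix with its true conditional law.*

*Proof.* For a string $y$, put $\ell_t=P(y_{\le t})/F(y_{\le t})$, with $\ell_0=1$, and put $\chi_t=P(\ell_t>2\mid y_{<t})$. Let $T$ be the first $t$ such that
$$\ell_t>2,\qquad\text{or}\qquad\chi_1+\dots+\chi_t\ge1,\qquad\text{or}\qquad t=\beta.$$
Call a string of length $t$ *stopped* if $T=t$ on it.

Draw $y\sim F$. The candidates are the empty block and the strings $(y_{<t},\omega)$, for each position $t$ and symbol $\omega$. Each has a product law. Select each stopped candidate $(y_{<t},\omega)$ with probability
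$$\tfrac14\,\ell_{t-1}\,P(\omega\mid y_{<t}),$$
and otherwise select the empty block.

These probabilities sum to at most one. Only $t\le T(y)$ contributes, and there $\ell_{t-1}\le2$. For $t<T(y)$, the symbols that stop the string have conditional mass $\chi_t$, and these masses sum to less than one. The position $t=T(y)$ adds mass at most one.

A stopped string $x_{\le t}$ is committed with probability
$$F(x_{<t})\cdot\tfrac14\ell_{t-1}P(x_t\mid x_{<t})=\tfrac14P(x_{\le t}).$$
So a round succeeds with probability $1/4$, and on success it commits an exact stopped prefix. Call this prefix a segment. Repeat on the remaining tokens, conditioning $P$ and restricting $F$.

It remains to count segments. Under $P$, we have $\mathbb E\sum_{t\le T}\chi_t=P(\ell_T>2)$. Markov's inequality then gives $P(T<\beta)\le2P(\ell_T>2)$. The function $\log u-1+1/u$ is nonnegative and is increasing for $u\ge1$. Since $\mathbb E_P[1/\ell_T]=1$,
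$$\mathbb E_P\log\ell_T=\mathbb E_P[\log\ell_T-1+1/\ell_T]\ge(\log2-\tfrac12)P(\ell_T>2)\ge\tfrac1{11}P(T<\beta).$$
The same inequality holds conditionally for every later segment. The segments' log-ratios sum to $\log(P(x)/F(x))$. The expected number of nonfinal segments is therefore at most $11D_{\mathrm{KL}}(P\|F)$. Each segment takes four rounds on average. ∎

Verification uses only the conditionals $P(\cdot\mid y_{<t})$, which can be evaluated in one parallel batch.

### C.3 Proof of Theorem 2(b)

**One separator.** Consider $u\le w+1$ masked tokens under any revealed context. Order them and divide them into consecutive blocks of length $\beta=\lceil\sqrt{u/\log q}\,\rceil$, the last possibly shorter. Apply Lemma 7 to each block in turn, with $F$ the product of its current one-token conditionals. The divergence in that lemma is then the block's conditional total correlation.

Let $e_j$ be the entropy of the $j$th token given its predecessors, averaged over all orders. Then $\log q\ge e_1\ge\dots\ge e_u\ge0$. A block in positions $s,\dots,s'$ has average total correlation
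$$\sum_{j=s}^{s'}(e_s-e_j)\le(\beta-1)(e_s-e_{s'}).$$
The sum over blocks is at most $(\beta-1)\log q\le\sqrt{u\log q}$. Fix an order that does no worse than this average. There are at most $1+\sqrt{u\log q}$ blocks, so the expected number of rounds is at most
$$r_0=4+48\sqrt{(w+1)\log q}.$$

Run in epochs of at most $\lceil2r_0\rceil$ rounds, planning afresh for the remaining tokens at the start of each epoch. By the last statement of Lemma 7, this preserves exactness. Whatever the past, each epoch finishes the set with probability at least $1/2$.

**The whole graph.** Sample a balanced separator, fork on the residual components, and recurse. The Markov property makes the result exact. The recursion has at most $n$ branches, each containing at most $h=1+\log_2n$ separators.

By comparison with fair coin flips and Hoeffding's inequality, a branch needs more than $N\ge4h$ epochs with probability at most $e^{-N/8}$. Take $N=\lceil4h+8\log(n/\varepsilon)\rceil$. Stop after $N\lceil2r_0\rceil$ rounds, and fill any remaining tokens arbitrarily in one further round. This changes the output with probability at most $\varepsilon$. ∎

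### C.4 Proof of Theorem 3

The upper bounds follow from Theorem 2 and (1).

If $w<w_0$, then $\mathrm{td}(G)=O(\log n)$ and the lower bounds are trivial. Otherwise, the field of Theorem 1 has vocabulary at most $w^4\le q$. A sampler for it with error at most $\varepsilon$ must satisfy
$$\kappa/r\le\log\frac4{1-\varepsilon}\qquad\text{or}\qquad r\log(2D)+r^2\log A>\kappa.$$
Hence
$$r=\Omega_\varepsilon\Big(\min\Big\{\frac{\kappa}{\log(2D)},\ \sqrt{\frac{\kappa}{\log A}}\Big\}\Big),$$
where the second term is omitted if $A=1$. By (1), $\kappa\ge\mathrm{td}(G)/\mathrm{polylog}\,n$. Together with $\log A\le c\log n$ and $r\ge1$, this proves the theorem. ∎

## D PROOF OF THE EXACT THRESHOLD

*Proof of Proposition 1.* Give each nonempty connected set $\Gamma\subseteq V$ an independent uniform label $\xi_\Gamma\in[M]$. Let the token at $v$ be $(\xi_\Gamma)_{\Gamma\ni v}$. The resulting law $\mu_0$ is uniform subject to equality constraints on edges, so it has pairwise factors.

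**A collision must occur.** Let $\Gamma_0$ be a component of $G$ of largest tree depth. In round $t$, follow the process owning $\Gamma_{t-1}$. If its block $B_t$ meets $\Gamma_{t-1}$ in at most one vertex, let $\Gamma_t$ be a component of $\Gamma_{t-1}-B_t$ of largest tree depth, breaking ties in a fixed way. Deleting a vertex lowers tree depth by at most one, so $\mathrm{td}(\Gamma_t)\ge\mathrm{td}(G)-t$.

All tokens are committed within $r<\mathrm{td}(G)$ rounds. There is therefore a first round whose block contains two vertices $u,v$ of $\Gamma=\Gamma_{t-1}$. No token committed earlier on this line contains $\xi_\Gamma$.

**Planners.** Given a consistent history, the two copies of $\xi_\Gamma$ are drawn independently and uniformly. The output lies in $\operatorname{supp}\mu_0$ with probability at most $1/M$.

**General samplers.** For each candidate meeting $\Gamma_{t-1}$ twice, fix such a pair $u,v$. Apply Lemma 4 with weight $1/2$ on each of them. The head becomes a mixture of at most $D$ laws under which $u$ and $v$ are independent.

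Call a label *heavy* for the candidate if some component gives it probability above $M^{-1/2}$ as $u$'s copy of $\xi_\Gamma$. There are at most $D\sqrt M$ heavy labels. The candidate's two copies agree on a label that is not heavy with probability at most $M^{-1/2}$.

There are at most $e^bA^r$ transcripts of latent symbols and candidate indices. Replay each on $x$ until its first collision. Let $\mathcal G$ be the set of $x\in\operatorname{supp}\mu_0$ for which no replay finds $\xi_\Gamma$ heavy. Under $\mu_0$, the label $\xi_\Gamma$ is uniform given the tokens read before the collision. A union bound over transcripts, and another over rounds and candidates, give
$$\mu_0(\mathcal G^c)\le e^bA^rDM^{-1/2},\qquad\nu(\mathcal G)\le rAM^{-1/2}.$$
Since $r<n$, both bounds tend to zero uniformly as $M\to\infty$. Choose $M$ large, and apply Lemma 3 with $\mathcal T=\operatorname{supp}\mu_0$. ∎
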